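# A Proximal Approach to Granger Causality under Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery in a time series of $n$ variables, each recorded by its own noisy sensor of unknown law. Such noise creates spurious Granger causality. The existing nonparametric remedy identifies the entire hidden process first, which requires an invertible transition operator and matrices of size exponential in $n$. We prove that, for first-order dynamics with independent innovations, three consecutive observations determine the graph without any rank, faithfulness or genericity condition on the dynamics. The result covers every finite-state network with positive transitions and injective sensors, including networks whose parameters are not identifiable, and it extends to continuous states. For in-degree $d$, we recover the graph in time $n^{O(d)}$ from one trajectory of length $O(\log n)$, with no mixing assumption. Lastly, we recover the sensors and transitions of binary networks under a graphical condition, and show that identification can fail with two observations, longer lags or instantaneous effects.

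## 1 Introduction

We consider the problem of finding which components of a time series directly influence which others, known as *Granger-causal discovery* (Granger, 1969), when the components are measured with error. Gene activity is read from noisy assays, neural activity from indirect signals, and attitudes from surveys that respondents answer imperfectly. In each case the error law is usually unknown and differs from one variable to the next.

Measurement error has long been known to invalidate Granger's criterion (Newbold, 1978). If $z$ drives $u$ and $u$ drives $v$, then a noisy reading of $u$ no longer screens $v$ off from $z$, and a false edge appears however much data is collected. Methods for reconstructing causal networks therefore commonly assume that there is no such error (Runge, 2018). The alternative is to identify the hidden process and remove the noise. For linear dynamics with a nonsingular coefficient matrix this can be done with lagged instruments. For general dynamics, known results require an invertible transition operator, which many graphs rule out for *every* choice of parameters. To our knowledge, it has remained open whether the graph is identifiable without this condition, and whether a large nonlinear network can be learned efficiently through unknown sensors.

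We answer both questions positively for first-order dynamic Bayesian networks. Our results improve on earlier ones in the following ways:

- We identify the graph without identifying the sensors. The graph and the initial distribution are arbitrary, and the transition operator may have any rank.
- Our algorithm runs in polynomial time for bounded in-degree, although the hidden process has exponentially many states.
- It needs a single trajectory of length $O(\log n)$, which need not be stationary or mixing. The length is optimal in its dependence on $n$ and on the edge strength.

The proof uses the previous observation as an instrument that isolates the innovation of one variable $u$. This innovation is uncorrelated with every function of the other present readings. If $u$ is a parent of $v$, however, it is correlated with some function of those readings together with the next reading of $v$. The difference shows up as a jump in the rank of an observable matrix.

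We then turn to the parameters. They are not always identifiable, but for binary networks we recover them when each variable is the only intermediate vertex between some parent and some child. Finally, we give examples marking the limits of identification.

## 2 Related Work

**Granger causality with noise.** Nalatore et al. (2007) and Anderson et al. (2019) study the effect of errors on linear Granger causality, and the former correct it by fitting a state-space model. Subramanian et al. (2022) characterize the false edges that corrupted data produce in directed information graphs. Using three waves to separate error from dynamics goes back to Heise (1969) for a linear chain.

**Structure learning with measurement error.** For static data, identification results assume linear models (Zhang et al., 2017; Dai et al., 2022) or several measurements of each hidden variable (Chen et al., 2024). Ising models can be learned when flip rates are known (Goel et al., 2019). With unknown rates their graph is not identifiable in general (Bresler et al., 2008), and even trees are determined only up to exchanging leaves with their neighbors (Casanellas et al., 2021). We show that no such ambiguity arises in the dynamic setting.

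**Proxies and spectral methods.** Bridge functions, and their use in testing a causal null, are due to Miao et al. (2018). Liu et al. (2023) apply such tests to causal discovery under completeness conditions. Tennenholtz et al. (2020) use the previous observation as a proxy in a hidden Markov setting. Our bridges are local versions of the observable operators of Hsu et al. (2012), which exist without invertible transitions, as exploited by Jin et al. (2020). The new step is the converse: a set that omits a parent admits no such operator. Section 6 uses the diagonalization of Kuroki and Pearl (2014) with the past as one of the views, as Nair and Jiang (2021) do for off-policy evaluation.

## 3 Preliminaries

**Networks.** For $v\in[n]$ and $t\ge0$, the hidden variable $X_{t,v}$ and the observation $Y_{t,v}$ take values in standard Borel spaces $\mathcal X_v$ and $\mathcal Y_v$. The law of $X_0$ is arbitrary. Given $X_0,\dots,X_t$, the coordinates of $X_{t+1}$ are independent, with
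$$X_{t+1,v}\sim p_v(\cdot\mid X_{t,\mathrm{pa}(v)}).$$
The *graph* has an edge $u\to v$ when $u\in \mathrm{pa}(v)$. Cycles and self-loops are allowed.

**Sensors.** Given the hidden process, the observations are independent, with $Y_{t,v}\sim O_v(\cdot\mid X_{t,v})$. For a finite signed measure $\sigma$ we write $O_v\sigma=\int O_v(\cdot\mid x)\,\sigma(dx)$.

We write $Y_{t,S}$ for the coordinates in $S$, and $-u$ for $[n]\setminus\{u\}$. For finite-valued $A$ and $B$, $P(A;B)$ is their matrix of joint probabilities. The following two assumptions hold throughout.

**Assumption 1.** *For each $v$, all the laws $p_v(\cdot\mid x)$ have strictly positive densities with respect to one $\sigma$-finite measure $\lambda_v$.*

**Assumption 2.** *Each sensor is injective: $O_v\sigma=0$ implies $\sigma=0$.*

Without the first, two variables could be exact copies, and their children could not be told apart. Without the second, a variable could be invisible. Let $\lambda=\bigotimes_v\lambda_v$. Parent sets are taken to be minimal: for each $u\in\mathrm{pa}(v)$ there is a set $B$ such that $p_v(B\mid x)$ is not $\lambda$-almost everywhere equal to a function of $x_{-u}$.

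**Problem.** Recover the graph from the observations, without knowing the hidden spaces, the kernels $p_v$ or the sensors $O_v$.

### 3.1 The Full-Rank Approach

One may regard $X_t$ as the state of a single hidden Markov model. If its transition matrix is invertible, three observations identify the model up to labels (Hsu et al., 2012; Gassiat et al., 2013; see Hu and Shum, 2012, for continuous states).

Invertibility is restrictive for a network. Suppose all variables have the same number of states. The transition matrix is singular whenever some variable has no child, or some $k$ variables have fewer than $k$ parents between them. Even when it is invertible, its size is exponential in $n$, and so is the condition number of $\bigotimes_vO_v$ at any fixed noise level.

## 4 Removing Rank Assumptions

Call a class of bounded, possibly complex, functions *total* if the only finite signed measure that integrates all of them to zero is the zero measure.

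**Definition 1.** A set $S\subseteq[n]$ is a *bridge set* for $v$ if there is a total class $\mathcal H$ on $\mathcal Y_S\times\mathcal Y_v$ such that each $h\in\mathcal H$ has a bounded function $b$ with
$$\mathbb E\big[h(Y_{1,S},Y_{2,v})-b(Y_{1,S})\ \big|\ Y_0,\,Y_{1,S^c}\big]=0. \tag{1}$$

This property depends only on the law of $(Y_0,Y_1,Y_2)$. For continuous states we need the usual condition that bridge functions exist.

**Assumption 3.** *For each $v$, with $S=\mathrm{pa}(v)$, there is a total class $\mathcal H$ such that each $h\in\mathcal H$ has a bounded $b$ with $\mathbb E[h(Y_{1,S},Y_{2,v})-b(Y_{1,S})\mid X_{1,S}]=0$.*

It places no condition on the rank of the dynamics, and it is automatic for finite states.

**Lemma 1.** *Assumption 3 holds in each of the following cases.*

*(a) The hidden spaces are finite.*

*(b) The dynamics are linear, $X_{t+1}=AX_t+\xi_t$ with any matrix $A$, and each sensor adds independent noise whose characteristic function $\varphi_v$ has no zeros.*

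*(c) The variables are real, $x\mapsto\int e^{i\theta x'}p_v(dx'\mid x)$ is $C^\infty$ for all $\theta$ and $v$, and each sensor adds independent noise with $|\varphi_v(\omega)|\ge c(1+|\omega|)^{-r}$ for some $c,r>0$.*

**Theorem 1.** *Every bridge set for $v$ contains $\mathrm{pa}(v)$. Under Assumption 3, $\mathrm{pa}(v)$ is itself a bridge set. Hence two networks that satisfy Assumptions 1–3 and give the same law to $(Y_0,Y_1,Y_2)$ have the same graph.*

*Proof sketch.* By injectivity, (1) remains true when we condition on $(X_0,X_{1,S^c})$ instead. Take $u\notin S$ and multiply by a function $\chi$ of these variables that is centered in $X_{1,u}$ given $X_0$. Independence of the innovations removes the term $b$, whatever $b$ is. So $\chi$ is orthogonal to every $h$, which forces $p_v$ not to depend on $x_u$. The details are in Appendix A.

For finite spaces, the theorem gives a replacement for Granger's criterion.

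**Corollary 1.** *If all spaces are finite, then $u\to v$ is an edge if and only if*
$$\operatorname{rank}P\big(Y_{1,-u},Y_{2,v}\,;\,Y_0,Y_{1,u}\big)>\operatorname{rank}P\big(Y_{1,-u}\,;\,Y_0,Y_{1,u}\big).$$

**Remark 1 (Choice of outcome).** It matters that $h$ may depend on $Y_{1,S}$. Let $u$ and $w$ be independent uniform signs without parents, and let $X_{2,v}$ have conditional mean $\frac12X_{1,u}X_{1,w}$. For $S=\{w\}$, every function of $Y_{2,v}$ alone has a constant bridge. A test restricted to such outcomes would miss the edge $u\to v$.

## 5 Learning from a Single Trajectory

We now take $\mathcal Y_v=[m]$, so that $|\mathcal X_v|\le m$, and make the assumptions quantitative.

**Assumption 4.** *For all $v$:*

1. *$|\mathrm{pa}(v)|\le d$, and $p_v(x'\mid x)\ge\delta$ for all $x,x'$.*
2. *$\|O_v\sigma\|_1\ge\gamma\|\sigma\|_1$ for all $\sigma$.*
3. *For each $u\in\mathrm{pa}(v)$ there are $x,\tilde x$, differing only at $u$, such that $p_v(\cdot\mid x)$ and $p_v(\cdot\mid\tilde x)$ are at total variation distance at least $\alpha$.*

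A sensor that flips a bit with probability $f$ has $\gamma=|1-2f|$, so any noise level short of pure noise is allowed.

We observe $Y_0,\dots,Y_{T+1}$, with $T$ a multiple of three. For a function $F$ of three consecutive observations, let $\hat{\mathbb E}F=\frac1T\sum_{t=1}^TF(Y_{t-1},Y_t,Y_{t+1})$. Set
$$\Lambda=(m/\gamma)^d,\qquad \eta=\frac{\alpha\delta^{d+1}}{5m^{2d+1}\Lambda^4},\qquad \tau=2m^d\Lambda\eta .$$

For each $v$ and each $S$ with $|S|\le d$, we run the following test. An *outcome* is the indicator of one value of $(Y_{1,S},Y_{2,v})$. An *instrument* is the indicator of one value of $(Y_{0,R},Y_{1,R'})$, for any $R,R'$ of size at most $d$ with $R'\cap S=\emptyset$. We accept $S$ if, for every outcome $h$, some $b:[m]^S\to[-\Lambda,\Lambda]$ satisfies
$$\big|\hat{\mathbb E}\big[\psi\cdot(h-b(Y_{1,S}))\big]\big|\le\tau\quad\text{for all instruments }\psi. \tag{2}$$
This is a linear program. We estimate $\mathrm{pa}(v)$ by the smallest accepted set.

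**Theorem 2.** *Under Assumption 4, the algorithm returns the exact graph with probability at least $1-\beta$, from any initial law, provided that*
$$T\ge\frac{3}{2\eta^2}\log\frac{6(7nm)^{3d+1}}{\beta}.$$
*Thus $T=\alpha^{-2}\big(m/(\gamma\delta)\big)^{O(d)}\log(n/\beta)$ suffices. The running time is polynomial in $T$ and $(nm)^d$.*

No mixing is needed because Theorem 1 holds for every initial law. Let $P_\mu$ be the law of three consecutive steps with $X_0\sim\mu$. A *$k$-cell* is an event that fixes the values of at most $k$ hidden or observed coordinates in these steps.

**Lemma 2.** *Let $\hat\mu$ be the empirical law of $X_0,\dots,X_{T-1}$, and let $\eta>0$. If $T\ge\frac{3}{2\eta^2}\log(6(7nm)^k/\beta)$, then with probability at least $1-\beta$ the frequency of every $k$-cell along the trajectory is within $\eta$ of its probability under $P_{\hat\mu}$.*

The trajectory length cannot be improved much, even if the sensors are known.

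**Theorem 3.** *Let $\alpha\le1/2$ and $d<n-1$. Suppose an estimator recovers the graph with probability at least $1/2$ for all binary networks satisfying Assumption 4 with $\delta=1/4$. Then*
$$T+1\ge\alpha^{-2}\gamma^{-2d-2}\left(\tfrac12\log\tbinom{n-1}{d}-\log2\right).$$

**Remark 2 (Running time).** The networks in the proof of Theorem 3 encode $d$-sparse parities with noise, for which no algorithm with running time $n^{o(d)}$ is known.

The proofs are in Appendix B.

## 6 Recovering the Sensors

Predicting the effect of an intervention requires the kernels as well as the graph. For binary networks, a condition on the graph is enough to obtain them.

**Assumption 5.** *All hidden and observed variables are binary. Each $u$ lies on a walk $z\to u\to v$ such that no $w\ne u$ has $z\to w\to v$.*

For example, the graphical condition holds if every variable has a self-loop and no two distinct variables are parents of each other. It can be checked on the output of Theorem 2.

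**Theorem 4.** *Under Assumptions 4–5, one trajectory of length*
$$T=\big(2/(\alpha\gamma\delta)\big)^{O(d^2)}\,\varepsilon^{-2}\log(n/\beta)$$
*suffices to estimate all entries of all $O_v$ and $p_v$ within $\varepsilon$, with probability at least $1-\beta$, up to exchanging the two labels of each hidden variable. The running time is polynomial in $T$ and $n^d$.*

*Proof sketch.* Changing $z$ moves the law of $u$ and leaves the laws of the other parents of $v$ unchanged. A linear program finds instruments with this effect. They produce an observable matrix $O_uDO_u^{-1}$, where $D$ is diagonal with distinct entries, and we diagonalize it. See Appendix C.

## 7 Limits of Identification

The following examples show that Theorem 1 could not have been proved by first identifying the sensors, and that its setting cannot simply be enlarged.

**Theorem 5.** *Each of the following occurs for stationary binary processes with positive kernels and injective sensors.*

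*(a) Two networks with the same strongly connected graph have different sensors and kernels, but the same law for the whole observed process.*

*(b) Two networks with different graphs have the same law of $(Y_0,Y_1)$.*

*(c) If effects at lag two are allowed, or if instantaneous effects are allowed, two models with different graphs have the same law for the whole observed process.*

The proof is in Appendix D.

## 8 Conclusion and Future Work

We have shown that unknown measurement error does not hide the graph of a first-order dynamic Bayesian network. For finite states, positivity and injective sensors suffice, and a sparse graph can be found in polynomial time from a trajectory of logarithmic length. For continuous states we rely on Assumption 3, which we have not established for general nonlinear dynamics under Gaussian errors. Whether it can be removed is open. It would also be useful to describe exactly which edges remain identifiable under longer lags.

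## A Identification via Bridge Sets

We first check that a product of injective sensors is injective. Suppose $(O_1\otimes O_2)\sigma=0$. For each measurable $B$, the measure $A\mapsto\int 1_A(x_1)O_2(B\mid x_2)\,d\sigma$ is annihilated by $O_1$, so it is zero. Thus, for each $A$, the measure $\sigma(A\times\cdot)$ is annihilated by $O_2$, so it is zero too. Hence $\sigma=0$. Induction handles more factors, and complex measures are handled through their real and imaginary parts.

### A.1 Proof of Theorem 1

Let $S$ be a bridge set for $v$ and let $u\notin S$. We show that $u\notin\mathrm{pa}(v)$.

Put $W=(X_0,X_{1,S^c})$ and $Z=(Y_0,Y_{1,S^c})$, and let $h,b$ satisfy (1). Given $W$, the variable $Z$ is drawn from a product of sensors, independently of $h-b$. This product therefore maps the measure $\mathbb E[(h-b)1\{W\in\cdot\}]$ to $\mathbb E[(h-b)1\{Z\in\cdot\}]$, which is zero by (1). By injectivity,
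$$\mathbb E[\chi(W)(h-b)]=0\quad\text{for every bounded }\chi. \tag{3}$$

Let $\mathcal G=\sigma(X_0,X_{1,-u})$. Take any bounded real function $\chi_0$ of $W$, and set $\chi=\chi_0-\mathbb E[\chi_0\mid\mathcal G]$. The coordinates of $X_1$ are independent given $X_0$. So $\mathbb E[\chi_0\mid\mathcal G]$ is obtained by integrating the coordinate $X_{1,u}$ against $p_u(\cdot\mid X_0)$, and $\chi$ is again a function of $W$.

Since $u\notin S$, the variable $\mathbb E[b(Y_{1,S})\mid X_0,X_1]$ is $\mathcal G$-measurable. As $\mathbb E[\chi\mid\mathcal G]=0$, we get $\mathbb E[\chi b]=0$. By (3), $\mathbb E[\chi h]=0$ for all $h\in\mathcal H$, and totality gives
$$\mathbb E\big[\chi\,1\{(Y_{1,S},Y_{2,v})\in\cdot\}\big]=0.$$
This measure is the image of $\mathbb E[\chi\,1\{(X_{1,S},X_{2,v})\in\cdot\}]$ under a product of sensors, so the latter also vanishes.

Fix a measurable $B\subseteq\mathcal X_v$, and let $g=p_v(B\mid X_1)$ and $\bar g=\mathbb E[g\mid\mathcal G]$. For every measurable $A$,
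$$0=\mathbb E[\chi\,1_A(X_{1,S})\,g]=\mathbb E[\chi_0(W)\,1_A(X_{1,S})\,(g-\bar g)].$$
The second equality holds because $1_A(X_{1,S})$ is $\mathcal G$-measurable. Both $\chi_0$ and $A$ are arbitrary, and $(W,X_{1,S})$ is all of $(X_0,X_1)$. Hence $g(X_1)=\bar g(X_0,X_{1,-u})$ almost surely.

By Fubini's theorem there is an $x_0$ for which this identity holds almost surely given $X_0=x_0$. By Assumption 1, the law of $X_1$ given $X_0=x_0$ is equivalent to $\lambda$. Thus $p_v(B\mid x)=\bar g(x_0,x_{-u})$ for $\lambda$-almost all $x$. Since $B$ was arbitrary, minimality gives $u\notin\mathrm{pa}(v)$.

For the second claim, observe that whenever $S\supseteq\mathrm{pa}(v)$,
$$(Y_{1,S},Y_{2,v})\ \text{ is independent of }\ (Y_0,Y_{1,S^c})\ \text{ given }X_{1,S}. \tag{4}$$
So Assumption 3 implies (1) for $S=\mathrm{pa}(v)$. Therefore $\mathrm{pa}(v)$ is the intersection of all bridge sets for $v$, and this is determined by the law of $(Y_0,Y_1,Y_2)$. ∎

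### A.2 Proof of Lemma 1

(a) Take any $S\supseteq\mathrm{pa}(v)$. The functions $x\mapsto\mathbb E[b(Y_{1,S})\mid X_{1,S}=x]$, for bounded real $b$, form a subspace of the finite-dimensional space $\mathbb R^{\mathcal X_S}$. By injectivity its annihilator is zero, so it is the whole space. Hence every bounded $h$ has a bridge.

For the other cases, let $S=\mathrm{pa}(v)$ and $\varphi_S(\omega)=\prod_{s\in S}\varphi_s(\omega_s)$. If $S$ is empty, constant bridges suffice, so assume it is not.

(b) The functions $h=\exp(i\omega\cdot y_S+i\theta y_v)$ form a total class. Let $a$ be row $v$ of $A$, restricted to $S$. Then $\mathbb E[h\mid X_{1,S}=x]=\kappa e^{i(\omega+\theta a)\cdot x}$ for a constant $\kappa$. Take
$$b(y_S)=\kappa e^{i(\omega+\theta a)\cdot y_S}/\varphi_S(\omega+\theta a).$$

(c) For $\zeta\in C_c^\infty(\mathbb R^S)$, write $\zeta(x)=\int\hat\zeta(\omega)e^{i\omega\cdot x}d\omega$ and define
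$$w_\zeta(y)=\int\frac{\hat\zeta(\omega)}{\varphi_S(\omega)}e^{i\omega\cdot y}\,d\omega .$$
The integral converges absolutely, so $w_\zeta$ is bounded and $\mathbb E[w_\zeta(Y_{1,S})\mid X_{1,S}]=\zeta(X_{1,S})$. Let $g_\theta(x)=\int e^{i\theta x'}p_v(dx'\mid x)$. Since $\zeta g_\theta\in C_c^\infty$, the function $h=w_\zeta(y_S)e^{i\theta y_v}$ has the bridge $b=\varphi_v(\theta)w_{\zeta g_\theta}$.

To check totality, let $\nu$ annihilate all these $h$, and let $\tilde\nu(\omega,\theta)=\int e^{i\omega\cdot y_S+i\theta y_v}d\nu$. For fixed $\theta$, the function $\tilde\nu(\cdot,\theta)/\varphi_S$ is continuous and polynomially bounded, and it integrates to zero against every $\hat\zeta$. Such $\hat\zeta$ are dense in the Schwartz space. Hence $\tilde\nu=0$, and so $\nu=0$. ∎

### A.3 Proof of Corollary 1

Take $S=[n]\setminus\{u\}$. The rows of the right-hand matrix are sums of rows of the left-hand one. So the ranks are equal exactly when every row on the left is a linear combination of rows on the right, that is, when $S$ is a bridge set. If $u\in\mathrm{pa}(v)$, this fails by Theorem 1. If $u\notin\mathrm{pa}(v)$, it holds by (4) and the proof of Lemma 1(a). ∎

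## B Finite-Sample Analysis

### B.1 Proof of Lemma 2

Fix a cell, and let $F_t$ indicate that steps $t-1,t,t+1$ fall in it. Let $\mathcal F_t$ be generated by $X_0,\dots,X_{t-1}$ and $Y_0,\dots,Y_{t-2}$. Then $\mathbb E[F_t\mid\mathcal F_t]$ is the probability of the cell when the network starts at $X_{t-1}$. Its average over $t=1,\dots,T$ is the probability of the cell under $P_{\hat\mu}$.

Each $F_t$ is $\mathcal F_{t+3}$-measurable. Within a residue class of $t$ modulo three, the variables $F_t-\mathbb E[F_t\mid\mathcal F_t]$ are therefore martingale differences with conditional range one. By the Azuma–Hoeffding inequality, their average exceeds $\eta$ in absolute value with probability at most $2e^{-2T\eta^2/3}$. There are three classes and at most $(6nm+1)^k\le(7nm)^k$ cells, so a union bound completes the proof. ∎

### B.2 Proof of Theorem 2

We use unbiased estimates of hidden quantities. Let $f:\mathcal X_v\to[-1,1]$. By Assumption 4, the functional $O_v\sigma\mapsto\langle f,\sigma\rangle$ has norm at most $1/\gamma$ on the range of $O_v$ in $\ell_1$. Extending it by the Hahn–Banach theorem gives $\tilde f$ with
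$$|\tilde f|\le1/\gamma,\qquad \mathbb E[\tilde f(Y_{t,v})\mid X_{t,v}]=f(X_{t,v}). \tag{5}$$
Products of such estimates over distinct pairs $(t,v)$ are unbiased given the hidden process.

Work on the event of Lemma 2 with $k=3d+1$, and let $\mathbb E$ denote expectation under $P_{\hat\mu}$. Expanding into cells shows that, for all instruments $\psi$, outcomes $h$ and functions $|b|\le\Lambda$,
$$\big|\hat{\mathbb E}[\psi(h-b)]-\mathbb E[\psi(h-b)]\big|\le(1+m^d\Lambda)\eta\le\tau. \tag{6}$$

*The parent set is accepted.* Let $S=\mathrm{pa}(v)$. The function $\mathbb E[h\mid X_{1,S}]$ is a combination of at most $m^d$ point indicators with coefficients in $[0,1]$. Replace each indicator by its unbiased estimate. This gives $b$ with $|b|\le\Lambda$ and $\mathbb E[h-b\mid X_{1,S}]=0$. By (4), $\mathbb E[\psi(h-b)]=0$ for every instrument, and (6) yields (2).

*Every accepted set contains the parents.* Suppose that $S$ is accepted and $u\in\mathrm{pa}(v)\setminus S$. Choose parent configurations $x,\tilde x$ differing only at $u$, and a set $B$, with $p_v(B\mid x)-p_v(B\mid\tilde x)\ge\alpha$. Choose a value $r$ of $X_{0,\mathrm{pa}(u)}$ with $\hat\mu$-probability at least $m^{-d}$. Put $C=\mathrm{pa}(v)\cap S$ and $A=\mathrm{pa}(v)\setminus(S\cup\{u\})$, and define
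$$f(X_{1,u})=p_u(\tilde x_u\mid r)\,1\{X_{1,u}=x_u\}-p_u(x_u\mid r)\,1\{X_{1,u}=\tilde x_u\}.$$
Let $\Psi$ and $\Phi$ be the unbiased estimates, built from (5), of
$$1\{X_{0,\mathrm{pa}(u)}=r\}\,1\{X_{1,A}=x_A\}\,f(X_{1,u})\qquad\text{and}\qquad 1\{X_{1,C}=x_C\}\,1\{X_{2,v}\in B\}.$$

Given any $X_0$ with $X_{0,\mathrm{pa}(u)}=r$, the variable $f(X_{1,u})$ has mean zero and is independent of $X_{1,-u}$. Hence
$$\mathbb E[\Psi\, b(Y_{1,S})]=0\quad\text{for every }b. \tag{7}$$
The same independence gives
$$\mathbb E[\Psi\Phi]=\mathbb E\Big[1\{X_{0,\mathrm{pa}(u)}=r\}\prod_{w\in A\cup C}p_w(x_w\mid X_0)\Big]\,p_u(x_u\mid r)\,p_u(\tilde x_u\mid r)\,\big(p_v(B\mid x)-p_v(B\mid\tilde x)\big),$$
which is at least $m^{-d}\delta^{d+1}\alpha$.

The function $\Psi$ involves at most $2d$ observations and is bounded by $\gamma^{-2d}$. It is thus a combination of instruments whose coefficients have absolute sum at most $\Lambda^2$. Since $|C|\le d-1$, we have $|\Phi|\le\gamma^{-d}$. So $\Phi=\sum_hc_hh$ over outcomes $h$, with $\sum_h|c_h|\le m\Lambda$.

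Let $b_h$ solve (2) for $h$. By (6), $|\mathbb E[\psi(h-b_h)]|\le2\tau$ for every instrument. Using (7),
$$\mathbb E[\Psi\Phi]=\sum_hc_h\,\mathbb E[\Psi(h-b_h)]\le2\tau m\Lambda^3=\tfrac45m^{-d}\delta^{d+1}\alpha .$$
This is a contradiction, so the smallest accepted set is $\mathrm{pa}(v)$.

The algorithm solves $(nm)^{O(d)}$ linear programs, each of size $(nm)^{O(d)}$, which gives the running time. ∎

### B.3 Proof of Theorem 3

Let all variables take values $\pm1$, with $X_0$ uniform. Draw $S$ uniformly among the $N=\binom{n-1}d$ subsets of $\{2,\dots,n\}$ of size $d$. Variables $2,\dots,n$ have no parents and are uniform, while $X_{t+1,1}$ has conditional mean $\alpha\prod_{u\in S}X_{t,u}$. Each sensor flips its input with probability $(1-\gamma)/2$. Assumption 4 holds with $\delta=1/4$.

Given $S$, the blocks $(Y_{t,-1},Y_{t+1,1})$ for $t=0,\dots,T$ are independent. Each has density $1+\theta\, y_{t+1,1}\prod_{u\in S}y_{t,u}$ relative to the uniform law, where $\theta=\alpha\gamma^{d+1}$. The remaining observations are independent and uniform.

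The Kullback–Leibler divergence of a block from the uniform law is at most its $\chi^2$ divergence, which is $\theta^2$. So the mutual information between $S$ and the data is at most $(T+1)\theta^2$. Fano's inequality bounds the success probability by $((T+1)\theta^2+\log2)/\log N$, and the claim follows. ∎

## C Proof of Theorem 4

Write $K$ for a quantity of size $(2/(\alpha\gamma\delta))^{O(d^2)}$ that may grow from line to line. Apply Lemma 2 with $k=d^2+3d+1$ and $\eta=\varepsilon/K$, for a sufficiently large $K$. On the resulting event Theorem 2 supplies the graph. Again, $\mathbb E$ refers to $P_{\hat\mu}$.

Fix $u$ and a walk $z\to u\to v$ as in Assumption 5. Let $C=\mathrm{pa}(v)\setminus\{u\}$, $O_C=\bigotimes_{w\in C}O_w$ and $R=\bigcup_{w\in\mathrm{pa}(v)}\mathrm{pa}(w)$, so that $|R|\le d^2$. Each value of $X_{1,R}$ has probability at least $\delta^{d^2}$. Its frequency along the trajectory is within $\eta$ of that probability and within $1/T$ of its mass under $\hat\mu$. So $\hat\mu$ gives every configuration on $R$ mass at least $\delta^{d^2}/2$.

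**The program.** Put $\Lambda'=4(\gamma\delta)^{-d^2}/(\alpha\gamma)$. The unknowns are two functions $\phi_0,\phi_1$ of $Y_{0,R}$, bounded by $\Lambda'$, and a vector $g$ indexed by $\{0,1\}^C$. For all $i,j,y$ we require
$$\big|\hat{\mathbb E}[\phi_j1\{Y_{1,u}=i,\,Y_{1,C}=y\}]-1\{i=j\}\,g(y)\big|\le2^{d^2}\Lambda'\eta. \tag{8}$$
For each $(y,y')$ define the $2\times2$ matrix
$$\hat M_{ij}=\hat{\mathbb E}[\phi_j1\{Y_{1,u}=i,\,Y_{1,C}=y,\,Y_{2,v}=y'\}].$$
We maximize the seminorm $s(\hat M)=\max(|\hat M_{01}|,|\hat M_{10}|,|\hat M_{00}-\hat M_{11}|)$ over all feasible points and all $(y,y')$. This takes six linear programs for each $(y,y')$.

**Feasible points are nearly diagonalized by $O_u$.** Let $\sigma_j(a,x_C)=\mathbb E[\phi_j1\{X_{1,u}=a,X_{1,C}=x_C\}]$. By (8) and Lemma 2, $(O_u\otimes O_C)\sigma_j=e_j\otimes g+O(K\eta)$. Inverting the sensors gives $\sigma_j=O_u^{-1}e_j\otimes O_C^{-1}g+O(K\eta)$. Consequently,
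$$\hat M=O_uDO_u^{-1}+O(K\eta), \tag{9}$$
where $D$ is diagonal with
$$D_{aa}=\sum_{x_C}(O_C^{-1}g)(x_C)\,O_C(y\mid x_C)\sum_{x'}O_v(y'\mid x')\,p_v(x'\mid a,x_C).$$

**Some feasible point has an eigenvalue gap.** Choose configurations $r^0,r^1$ on $R$ that differ only at $z$, such that the matrix $Q$ with columns $p_u(\cdot\mid r^0)$ and $p_u(\cdot\mid r^1)$ has $|\det Q|\ge\alpha$. By Assumption 5, $z$ is not a parent of any vertex in $C$. So $X_{1,C}$ has the same law $\pi$ under both configurations.

Let $\theta_c$ be the unbiased estimate of $1\{X_{0,R}=r^c\}/\hat\mu(r^c)$. Then
$$\mathbb E[\theta_c1\{Y_{1,u}=i,Y_{1,C}=y\}]=(O_uQ)_{ic}\,(O_C\pi)(y).$$
Since $|\det O_u|\ge\gamma$, the entries of $(O_uQ)^{-1}$ are at most $1/(\alpha\gamma)$ in absolute value. Hence $\phi_j=\sum_c\theta_c((O_uQ)^{-1})_{cj}$ and $g=O_C\pi$ are feasible. At this point, applying Assumption 4 to one sensor at a time gives
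$$\sum_{y,y'}|D_{00}-D_{11}|\ \ge\ \gamma^d\sum_{x_C}\pi(x_C)\,\big\|p_v(\cdot\mid0,x_C)-p_v(\cdot\mid1,x_C)\big\|_1\ \ge\ 2\gamma^d\delta^{d-1}\alpha .$$
So some $(y,y')$ has $|D_{00}-D_{11}|\ge1/K$.

**Diagonalization.** We have $s(O_uDO_u^{-1})=|D_{00}-D_{11}|\,s(\Pi)$, where $\Pi=O_u\,\mathrm{diag}(1,0)\,O_u^{-1}$. Here $s(\Pi)\le K$. Also $s(\Pi)\ge1/\sqrt5$, because $(\Pi_{00}-\Pi_{11})^2+4\Pi_{01}\Pi_{10}=1$. By (9), the maximizer therefore has $|D_{00}-D_{11}|\ge1/K$ as well.

For the maximizer, write $O_u^{-1}\hat MO_u=D+E$, with $\|E\|\le K\eta$ much smaller than this gap. The Gershgorin discs of $D+E$ are disjoint, so its eigenvalues are real and within $K\eta$ of $D_{00}$ and $D_{11}$. The eigenvector equations then give eigenvectors $e_a+O(K\eta)$. Thus the eigenvectors of $\hat M$, scaled to sum to one, are within $K\eta$ of the columns of $O_u$ in some order.

Finally, for each $v$, apply the inverses of the estimated sensors to the empirical law of $(Y_{1,\mathrm{pa}(v)},Y_{2,v})$. The result is within $K\eta$ of $P_{\hat\mu}(X_{1,\mathrm{pa}(v)}=x)\,p_v(x'\mid x)$. The first factor is at least $\delta^d$, so normalizing over $x'$ recovers $p_v$ within $K\eta\le\varepsilon$. ∎

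## D Proof of Theorem 5

All variables take values $\pm1$, so each kernel is specified by its mean. Fix $a,\rho\in(0,1)$ and $c\in(0,1/2)$. A *noisy* sensor flips its input with probability $(1-\rho)/2$, and all other sensors are exact. Suppose $X$ has mean $\kappa s$, with $s=\pm1$, and $Y$ is a noisy reading of $X$. Bayes' rule gives
$$\mathbb E[X\mid Y]=\frac{\kappa s+\rho Y}{1+\kappa\rho sY}=\frac{\kappa(1-\rho^2)\,s+\rho(1-\kappa^2)\,Y}{1-\kappa^2\rho^2}. \tag{10}$$

(a) Take four variables $z,u,w,v$, whose next values have means
$$X_{t,v}/2,\qquad aX_{t,z},\qquad aX_{t,z},\qquad c(X_{t,u}-X_{t,w}),$$
respectively. Let the sensors of $u$ and $w$ be noisy. Given all observations up to time $t$, the means of $X_{t,u}$ and $X_{t,w}$ are given by (10) with $\kappa=a$ and $s=Y_{t-1,z}$. The terms in $s$ cancel in their difference. Also, the coordinates of $Y_{t+1}$ are conditionally independent, since only one of them depends on unobserved values.

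So $Y$ is itself a network of the same form with exact sensors. Its parameters are $a'=\rho a$ and $c'=c\rho(1-a^2)/(1-a^2\rho^2)$.

(b) Keep the kernels of $u$ and $w$. Let $z$ be uniform without parents, let $v$ have mean $cX_{t,u}$, and let only the sensor of $u$ be noisy. In the stationary process, $Y_{t,z}$, $Y_{t,v}$ and $(X_{t,u},Y_{t,u},Y_{t,w})$ are independent, and $\mathbb E[X_{t,u}\mid Y_{t,w}]=a^2Y_{t,w}$.

Given $Y_t$, the coordinates of $Y_{t+1}$ are independent. By (10) with $\kappa=a^2$, the mean of $Y_{t+1,v}$ depends on $Y_{t,w}$. So $(Y_0,Y_1)$ also has the law of two steps of a stationary network with exact sensors and the extra edge $w\to v$.

(c) Delete $w$ from the network in (b). By (10), the mean of $Y_{t+1,v}$ given all earlier observations depends on both $Y_{t,u}$ and $Y_{t-1,z}$. So $Y$ is a second-order network with exact sensors and an extra edge $z\to v$.

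If $X_{t,u}$ instead has mean $aX_{t,z}$, an instantaneous effect, the same computation produces the extra edge $z\to v$ at lag one. ∎
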